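\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EMD}{\mathrm{EMD}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Canonical Euclidean Distance for Collider Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all distances between collider events, made of massless particles and of equal total four-momentum, that are infrared and collinear safe, Lorentz invariant, measured in units of energy, not increased by common pileup, and Euclidean. Up to normalization there is exactly one. Its square is proportional to the exponent in Weinberg's soft-graviton factor, and it requires neither a reference event nor a transport plan. For normalized, centered jets, we prove that it is an exactly optimal Euclidean approximation to the Energy Mover's Distance (EMD). No map into Hilbert space, linear or not, has smaller distortion on any family of energy rearrangements that is closed under planar similarities and energy rescaling and contains the hard two-body splittings. Without the Euclidean requirement, every nonzero distance with the other four properties is bi-H\"older equivalent to the EMD on such jets in a bounded window. Finally, at equal total four-momentum, the EMD with chordal ground metric depends on the frame by at most a factor of three, and this constant is sharp.
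\end{abstract}

\maketitle

\section{Introduction}

Is there a preferred way to give collider events Euclidean coordinates? Linear classifiers, kernel methods and principal component analysis all need such coordinates, and their output depends on the choice. One would like physical principles to make that choice, and one would like to know how much is lost in making it.

The Energy Mover's Distance (EMD) of Komiske, Metodiev and Thaler \cite{KMT1,KMT2} compares events by optimal transport. It is infrared and collinear (IRC) safe, but it is expensive to compute and it is not Euclidean. Cai, Cheng, Craig and Craig \cite{LOT} addressed both difficulties with Linearized Optimal Transport (LOT) \cite{Wang}, which represents each event by its transport plan from a chosen reference. Later proposals include unbalanced transport \cite{Which}, spectral distances \cite{Spectral} and distances on phase space \cite{PS,PS2}. They have been compared largely through their performance on particular tasks. As a recent review observes, IRC safety and units of energy are too weak to single out a metric \cite{Lectures}.

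There is a similar gap on the mathematical side. The sharp H\"older exponent of LOT with respect to the 2-Wasserstein distance is now known to be $1/3$ \cite{OneThird,WW}. Bi-H\"older bounds are available for LOT, sliced and kernel embeddings \cite{LM}, and the order of the $L^1$ distortion of the EMD on grids has been determined \cite{NS,GORY}. These results analyze given embeddings or orders of growth. They do not identify an exactly optimal embedding.

In this paper we show that the physical and the mathematical question have the same answer. Take two events of massless particles with equal total four-momentum. Give the particles of the first the sign $\eta_i=+1$ and those of the second the sign $\eta_i=-1$, and set
\begin{align}\label{Ddef}
D(\E,\E')^2=\sum_{i,j}\eta_i\eta_j\,s_{ij}\log s_{ij},\qquad s_{ij}=2p_i\cdot p_j ,
\end{align}
with $0\log0=0$. Up to normalization, $D$ is the only Euclidean distance on such pairs that is IRC safe, Lorentz invariant, measured in units of energy, and not increased when the same particles are added to both events (Theorem \ref{unique}). On normalized, centered jets, no Euclidean embedding approximates the EMD with smaller distortion than $D$. This holds simultaneously on every family of rearrangements that has no preferred position, orientation, angular scale or energy scale and that contains the hard two-body splittings (Theorem \ref{optimal}). The competing embedding is an arbitrary map, so it may be LOT with any reference, or any neural network.

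The expression (\ref{Ddef}) is not new. It appears in Weinberg's soft-graviton exponent \cite{Weinberg}. It is the invariant Hermitian form of a classical representation of the Lorentz group \cite{GGV}, now used for soft BMS supermomenta \cite{BDH,DH}. In the plane it is the thin-plate kernel \cite{Duchon}. It is also classical that symmetry determines a continuous quadratic form of this kind \cite{GGV,Matheron,Dobrushin}. The closest analogue of our characterization is Arazy and Fisher's theorem on the Dirichlet space \cite{AF}, together with the theory of extremal invariant function spaces \cite{AFP,FJW}. We also use the standard techniques of linearizing an embedding by differentiation and averaging it over a solvable group \cite{BL,NS,AF}. What is new, to our knowledge, is the characterization among arbitrary distances between events, the exact optimality among arbitrary embeddings, and the resulting relations with the EMD.

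Section \ref{sec:inv} states the uniqueness theorem and gives explicit coordinates. Section \ref{sec:jets} treats the optimal embedding of jets. Section \ref{sec:ot} shows that the EMD is nearly Lorentz invariant and compares it with all invariant distances. Section \ref{sec:conc} discusses limitations and further questions. The proofs are in the Appendix.

\section{Invariant Distances between Events}\label{sec:inv}

An \emph{event} $\E$ is a finite collection of future-pointing null momenta $p_i$, in signature $(+,-,-,-)$. We identify events that differ by particles of zero momentum, or by replacing a particle $p$ with a collinear pair $zp$, $(1-z)p$. Events can be superposed, written $\E+\B$, and multiplied by $\lambda\ge0$. Two events are \emph{comparable} if their total four-momenta agree. Their difference $\sigma=\E-\E'$ is then a \emph{rearrangement}. Rearrangements form a real vector space $\V$.

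By a \emph{distance} $d$ we mean a pseudo-metric on each class of comparable events. We consider five requirements.
\begin{enumerate}
\item[(A1)] \emph{IRC safety.} The distance respects the identifications above. For fixed numbers of particles it is continuous in the momenta, zero momenta included.
\item[(A2)] \emph{Lorentz invariance.} $d(\Lambda\E,\Lambda\E')=d(\E,\E')$ for proper orthochronous $\Lambda$.
\item[(A3)] \emph{Units of energy.} $d(\lambda\E,\lambda\E')=\lambda\,d(\E,\E')$ for $\lambda>0$.
\item[(A4)] \emph{Pileup monotonicity.} $d(\E+\B,\E'+\B)\le d(\E,\E')$ for every event $\B$.
\item[(A5)] \emph{Euclidean structure.} Each class has a map $\Phi$ into a Hilbert space with $\|\Phi(\E)-\Phi(\E')\|=d(\E,\E')$.
\end{enumerate}
Every $p$-Wasserstein distance $W_p$ in a fixed frame satisfies (A4), since the common particles can be left in place. Nothing is assumed about the form of $\Phi$.

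\begin{thm}\label{unique}
A distance between comparable events satisfies (A1)--(A5) if and only if it equals $cD$ for a constant $c\ge0$. The distance $D$ vanishes only on identical events.

More generally, let $d$ satisfy (A1), (A3) and (A4). Suppose that $d(\Lambda\E,\Lambda\E')\le K\,d(\E,\E')$ for all $\Lambda,\E,\E'$, and that each class has a map $\Phi$ into Hilbert space with $d\le\|\Phi(\E)-\Phi(\E')\|\le K'd$. Then $d\le cD\le K^2K'd$ for a constant $c\ge0$.
\end{thm}

The restriction to comparable events is necessary: a pseudo-metric on \emph{all} events that satisfies (A1)--(A4) is identically zero (Lemma \ref{norm}).

The quantity $G_ND^2/\pi$, with $G_N$ Newton's constant, is the massless limit of Weinberg's exponent \cite{Weinberg}. Thus $D(\E,\E')^2$ is proportional to the number of soft gravitons per logarithmic interval of energy that a transition from $\E'$ to $\E$ would radiate, although gravity plays no part in the axioms.

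To obtain coordinates, choose a frame, that is, a future-pointing timelike vector $u$. Put
\begin{align}\label{frame}
E_i=p_i\cdot u,\qquad e_i=\eta_iE_i,\qquad \theta_{ij}=\big(s_{ij}/E_iE_j\big)^{1/2}.
\end{align}
If $u$ is a unit vector, $\theta_{ij}=|\omega_i-\omega_j|$ is the chord between the directions $\omega_i,\omega_j\in S^2$. In any such frame,
\begin{align}\label{harm}
D^2=\sum_{i,j}e_ie_j\,\theta_{ij}^2\log\theta_{ij}^2
=16\pi\sum_{\ell\ge2}\sum_{|m|\le\ell}\frac{\big|\sum_ie_iY_{\ell m}(\omega_i)\big|^2}{(\ell-1)\ell(\ell+1)(\ell+2)} .
\end{align}
The canonical coordinates are therefore the multipoles of the energy flow, familiar from Fox and Wolfram \cite{FW}, with weights fixed by Lorentz invariance. Each coordinate is a single sum over particles. For events of total energy $E$, discarding all $\ell>L$ lowers $D^2$ by at most $16E^2/(L(L+2))$.

None of (A2)--(A5) can be omitted. Without (A2), one may keep only $\ell=2$ in (\ref{harm}) in a fixed frame. Without (A4), one may do the same in the rest frame of the two events. Without (A3), one may take $\sqrt D$, since the square root of a Euclidean distance is Euclidean. An example without (A5) appears in Section \ref{sec:ot}.

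\section{Optimal Embedding of Jets}\label{sec:jets}

For jets we use light-cone coordinates. Let $u_\pm=(1,0,0,\pm1)$ and, for $x\in\RR^2$,
\begin{align*}
q(x)=\tfrac12u_++(0,x,0)+\tfrac12|x|^2u_-,\qquad 2q(x)\cdot q(y)=|x-y|^2 .
\end{align*}
Every particle not parallel to $u_-$ has the form $Eq(x)$. For a narrow jet along $u_+$, the variables $E$ and $x$ are proportional to the energy and angular position of the particle.

A signed sum of particles $e_iq(x_i)$ can be balanced by one particle along $u_-$ exactly when $\sum e_i=0$ and $\sum e_ix_i=0$, and the balancing particle is unique. This gives an exact identification
\begin{align}\label{planar}
\V=\Big\{\sigma=\sum_ie_i\delta_{x_i}\ :\ \sum_ie_i=0,\ \ \sum_ie_ix_i=0\Big\}.
\end{align}
Two planar energy distributions can therefore be compared as soon as they have the same total energy and center of energy. Normalizing and centering, as in \cite{LOT}, ensures this, and the jet masses need not agree. With $\hat\sigma(k)=\sum_ie_ie^{-ik\cdot x_i}$,
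\begin{align}\label{fourier}
D(\sigma)^2=\sum_{i,j}e_ie_j|x_i-x_j|^2\log|x_i-x_j|^2=\frac4\pi\int_{\RR^2}\frac{|\hat\sigma(k)|^2}{|k|^4}\,d^2k .
\end{align}

A \emph{similarity} is a map $g(x)=\alpha x+\beta$ of $\RR^2=\CC$ with $\alpha\ne0$. We write $|g|=|\alpha|$ and denote push-forward by $g_\#$. The rule $q(x)\mapsto q(gx)/|g|$ extends to a proper orthochronous Lorentz transformation, which acts on (\ref{planar}) by $\sigma\mapsto g_\#\sigma/|g|$. Our proof of Theorem \ref{unique} uses only these transformations. The theorem thus also holds for distances defined only between planar distributions with equal energy and center, with (A2) restricted to this subgroup.

Fix a bounded neighborhood $\Omega$ of the origin. Let $\J$ be the set of \emph{jets}: finitely supported probability measures on $\Omega$ with center of energy at the origin. For $\sigma\in\V$, let $W_1(\sigma)$ be the cost of optimally transporting its positive part to its negative part in the plane. The EMD between two jets is $W_1(\E-\E')$.

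The simplest rearrangement is the \emph{splitting}
\begin{align*}
S(x,y,z)=(1-z)\delta_x+z\delta_y-\delta_{(1-z)x+zy},\qquad 0\le z\le1 .
\end{align*}
It is \emph{hard} if $x\ne y$ and $\frac13\le z\le\frac23$. We call $\F\subset\V\setminus\{0\}$ a \emph{symmetric family} if it contains the hard splittings and is closed under every $g_\#$ and under multiplication by nonzero real numbers. Such a family specifies the differences between jets that an embedding is asked to reproduce. The particles that the two jets share are unrestricted.

\begin{thm}\label{optimal}
Let $\F$ be a symmetric family, let $0<a\le b<\infty$, and let $\Phi$ be any map from $\J$ into a Hilbert space such that
\begin{align*}
a\,W_1(\E-\E')\le\|\Phi(\E)-\Phi(\E')\|\le b\,W_1(\E-\E')\qquad\text{whenever }\E-\E'\in\F .
\end{align*}
Then there is $c>0$ with $aW_1\le cD\le bW_1$ on $\F$. Hence the least possible distortion $b/a$ is exactly
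\begin{align}\label{exact}
\sup_{\sigma\in\F}\frac{D(\sigma)}{W_1(\sigma)}\ \Big/\ \inf_{\sigma\in\F}\frac{D(\sigma)}{W_1(\sigma)} .
\end{align}
If this ratio is finite, it is attained by $\E\mapsto(\hat\E(k)-1)/|k|^2\in L^2(\RR^2)$. If it is infinite, no such $\Phi$ exists.
\end{thm}

The optimal embedding does not depend on $\F$. The constant $1$ in it may be replaced by the Fourier transform of any reference jet without changing any distance. An optimization over all nonlinear embeddings is thus reduced to evaluating (\ref{exact}).

For example, let $\F_{n,\Delta}$ consist of the nonzero rearrangements supported on at most $n$ points, with the largest separation at most $\Delta$ times the smallest.

\begin{cor}\label{order}
For $\Delta\ge3$ and $3\le n\le\Delta^2$, the least distortion on $\F_{n,\Delta}$ lies between two universal positive multiples of $\sqrt{n\log\Delta}$.
\end{cor}

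\section{Comparison with Optimal Transport}\label{sec:ot}

It may seem surprising that the best Euclidean approximation to a frame-dependent quantity is Lorentz invariant. In fact the EMD is close to invariant itself. Let $\EMD_u$ be the 1-Wasserstein distance between comparable events with the energies and chordal ground metric (\ref{frame}). It is unchanged when $u$ is rescaled.

\begin{thm}\label{three}
For any comparable events and any frames $u,v$,
\begin{align*}
\EMD_u(\E,\E')\le3\,\EMD_v(\E,\E').
\end{align*}
The constant $3$ cannot be lowered, even for a two-particle event and a three-particle event.
\end{thm}

It follows that $\sup_u\EMD_u$ is a norm on $\V$ that is within a factor of three of the EMD in every frame. It satisfies (A1)--(A4), continuity being inherited from any one $\EMD_u$. It is not a multiple of $D$: on $S(x,y,z)$ it is $O(z)$ as $z\to0$, whereas $D$ is of order $z\sqrt{\log(1/z)}$ by (\ref{entropy}) below.

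Conversely, the first four axioms already force a geometry close to that of optimal transport. For a nonzero $\sigma=\sum_{i=1}^ne_i\delta_{x_i}\in\V$, with distinct $x_i$ and nonzero $e_i$, put
\begin{align*}
M=\sum_i|e_i|,\qquad R=\max_{i,j}|x_i-x_j|,\qquad \rho=\frac{MR}{W_1(\sigma)}\ge2,\qquad n_*=\min\{n,\rho^2\}.
\end{align*}

\begin{thm}\label{compare}
There are universal constants $c,C>0$ such that, for all nonzero $\sigma\in\V$,
\begin{align}\label{Dbounds}
c\,\frac{W_1(\sigma)}{\sqrt{n_*}}\le D(\sigma)\le C\,W_1(\sigma)\sqrt{\log\rho}.
\end{align}
If $d$ satisfies (A1)--(A4) and is not identically zero, then whenever $\E-\E'=\sigma$,
\begin{align}\label{dbounds}
c_d\,\frac{W_1(\sigma)}{n_*}\le d(\E,\E')\le C_d\,W_1(\sigma)\log\rho ,
\end{align}
with positive constants depending only on $d$.
\end{thm}

We apply such a $d$ to a pair of jets by supplying the balancing particle along $u_-$.

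\begin{cor}\label{holder}
Let $R_\Omega$ be the diameter of $\Omega$, and let $d\not\equiv0$ satisfy (A1)--(A4). For distinct jets in $\J$,
\begin{align*}
c\,W_1^3\le d\le C\,W_1\log(2R_\Omega/W_1),\qquad
c\,W_2^2\le D\le C\,W_1\sqrt{\log(2R_\Omega/W_1)} .
\end{align*}
The constants depend only on $\Omega$ and, in the first pair of bounds, on $d$. The exponent $2$ in the lower bound for $D$ cannot be lowered.
\end{cor}

All nonzero distances with (A1)--(A4) therefore define the same continuous observables on $\J$ as the EMD, and the same class of H\"older continuous observables. The geometric notions of IRC safety proposed in \cite{KMT2} are in this sense independent of the choice of transport distance.

Since $W_1\le W_2$, the Euclidean distance $\sqrt D$ lies between multiples of $W_2$ and $W_2^{1/2}\log^{1/4}(2R_\Omega/W_2)$. For LOT with a uniform reference, the corresponding bounds on general measures in $\Omega$ are $W_2$ and $W_2^{1/3}$, and that exponent is sharp \cite{OneThird}.

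\section{Conclusion}\label{sec:conc}

Five requirements determine the Euclidean distance between massless events of equal total momentum. The same distance has the least distortion relative to the EMD on every symmetric family of jet rearrangements. It provides Euclidean coordinates, as LOT does, with no reference to choose and no transport problem to solve.

The optimality proved here concerns the worst-case multiplicative error in the EMD itself. It does not rank embeddings of $W_2$ or of powers of the EMD. Nor does it predict tagging performance on a particular sample, where preferred scales are present, and we have made no numerical study. Testing the coordinates (\ref{harm}) on the tasks of \cite{LOT} is a natural next step. Extending the classification to massive particles, or to particles carrying charge and flavor, is another.

\appendix*
\section{From symmetry to distance}

We write $\langle f,\sigma\rangle=\sum_ie_if(x_i)$ and $T_x\sigma=\delta_x*\sigma$. Constants $c,C$ may change from line to line. Besides elementary Fourier analysis and convex analysis, we use the following standard results.
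\begin{itemize}
\item \emph{Kantorovich--Rubinstein duality:} $W_1(\sigma)$ is the maximum of $\langle f,\sigma\rangle$ over 1-Lipschitz $f$, for any ground metric \cite{Villani}.
\item \emph{Bochner's theorem:} a continuous positive definite function on $\RR^2$ is the Fourier transform of a unique finite positive measure.
\item \emph{Rademacher's theorem:} a Lipschitz map from an open subset of a finite-dimensional space into a Hilbert space is differentiable almost everywhere \cite{BL}.
\item \emph{The Markov--Kakutani theorem:} commuting continuous affine self-maps of a nonempty compact convex set in a locally convex space have a common fixed point.
\end{itemize}

\subsection{Existence}

\begin{prop}\label{exist}
Formulas (\ref{harm}) and (\ref{fourier}) hold. The function $D$ is a norm on $\V$ induced by an inner product, and it satisfies (A1)--(A5).
\end{prop}

\begin{proof}
Momentum conservation gives $\sum_j\eta_js_{ij}=0$ for each $i$. We may therefore replace $\log s_{ij}$ in (\ref{Ddef}) by $\log(s_{ij}/E_iE_j)$, for any positive numbers $E_i$. This gives the first formula in (\ref{harm}), which depends only on $\sigma$ and is quadratic in it.

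For the first formula in (\ref{fourier}), use $p_i=E_iq(x_i)$ and assign $E_j=2\lambda$ to a particle $\lambda u_-$. Then $s_{ij}=E_iE_j$ between this particle and each $p_i$, so it drops out.

Next, define the convergent integral
\begin{align*}
I(x)=\int\Big(\cos(k\cdot x)-1+\tfrac12(k\cdot x)^2\,1_{|k|\le1}\Big)\frac{d^2k}{|k|^4}.
\end{align*}
Rescaling $k$ gives $I(x)=C|x|^2+\frac\pi4|x|^2\log|x|^2$. For $\sigma\in\V$, the sum $\sum e_ie_jP(x_i-x_j)$ vanishes for every polynomial $P$ of degree at most two. Summing $e_ie_jI(x_i-x_j)$ thus gives the second formula in (\ref{fourier}).

This shows that $D$ is an inner product norm, which gives (A3)--(A5). Properties (A1) and (A2) can be read from (\ref{Ddef}).

Finally, differentiate the Legendre integral $\int_{-1}^1(1-t)^aP_\ell(t)\,dt=2^{a+1}(-a)_\ell/(a+1)_{\ell+1}$ at $a=1$, where $(\cdot)_\ell$ is the rising factorial. For $\ell\ge2$, the coefficient of $P_\ell$ in $(2-2t)\log(2-2t)$ is then
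\begin{align*}
\frac{4(2\ell+1)}{(\ell-1)\ell(\ell+1)(\ell+2)}=\frac4{(\ell-1)(\ell+1)}-\frac4{\ell(\ell+2)} .
\end{align*}
The series converges uniformly, and the terms $\ell\le1$ cancel by momentum conservation. The addition theorem gives (\ref{harm}). The truncation bound follows by telescoping, using $|P_\ell|\le1$ and $\sum|e_i|\le2E$.
\end{proof}

\subsection{Uniqueness and optimality}

We first show that the axioms force a linear structure.

\begin{lem}\label{norm}
If $d$ satisfies (A1), (A3) and (A4), then $d(\E,\E')=N(\E-\E')$ for a seminorm $N$ on $\V$. A pseudo-metric on all events that satisfies (A1)--(A4) is zero.
\end{lem}

\begin{proof}
Put $\E_t=(1-t)\E+t\E'$. By (A3) and (A4), $d(\E_s,\E_t)\le|s-t|\,d(\E,\E')$ for $s,t\in[0,1]$. The triangle inequality forces equality. Taking $s=k/(2k+1)$ and $t=1-s$, and rescaling by $2k+1$, we find
\begin{align}\label{self}
d\big(\E+k(\E+\E'),\,\E'+k(\E+\E')\big)=d(\E,\E')\qquad(k\ge0).
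\end{align}
Apply (\ref{self}) to the pair $\E+\epsilon\B$, $\E'+\epsilon\B$ with $k=1/\epsilon$. The events on its left side are obtained from $\E+\B$ and $\E'+\B$ by adding a common event. Using (A4) twice,
\begin{align*}
d(\E+\epsilon\B,\E'+\epsilon\B)\le d(\E+\B,\E'+\B)\le d(\E,\E').
\end{align*}
Letting $\epsilon\to0$ and using (A1) shows that (A4) is always an equality.

If $\E-\E'=\B-\B'$, it follows that
\begin{align*}
d(\E,\E')=d(\E+\B',\E'+\B')=d(\B+\E',\B'+\E')=d(\B,\B').
\end{align*}
So $d$ is a function $N$ of the difference. Symmetry and (A3) make $N$ absolutely homogeneous, and the triangle inequality makes it subadditive.

If $d$ is defined on all pairs, the same argument gives a seminorm on all differences of events. A boost takes a one-particle event $p$ to $2p$, so $N(p)=2N(p)=0$. Such events span the space of differences.
\end{proof}

A seminorm $N$ on $\V$ is \emph{covariant} if $N(g_\#\sigma)=|g|N(\sigma)$ for every similarity $g$. In that case
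\begin{align*}
N(S(x,y,z))=|x-y|\,h(z),\qquad h(z)=h(1-z),
\end{align*}
for some function $h$. We call $N$ \emph{admissible} if it is covariant and $h$ is bounded on $[\frac13,\frac23]$. The seminorm of any distance satisfying (A1)--(A4) is admissible, because $h$ is then continuous.

\begin{lem}\label{split}
The hard splittings span $\V$. If $N$ is admissible, then:
\begin{enumerate}
\item[(i)] $h(z)\le Cz\log(2/z)$ for $0<z\le1$;
\item[(ii)] $h(\frac12)=0$ implies $N=0$;
\item[(iii)] $N(T_x\sigma-\sigma)\to0$ as $x\to0$, for each $\sigma\in\V$.
\end{enumerate}
\end{lem}

\begin{proof}
Merge the particles of the positive part of $\sigma$ two at a time, and do the same for the negative part. Both end at the same single particle, so splittings span $\V$. For $z\le\frac12$,
\begin{align}\label{double}
S(x,y,z)=\tfrac12S(x,y,2z)+S\big(x,(1-2z)x+2zy,\tfrac12\big).
\end{align}
Iterating this, and using $S(x,y,z)=S(y,x,1-z)$, expresses every splitting through hard ones.

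Identity (\ref{double}) gives $h(z)\le\frac12h(2z)+2z\,h(\frac12)$ for $z\le\frac12$. Dividing by $z$ and iterating proves (i) for $z\le\frac23$, and symmetry covers the remaining values. In particular $h$ is bounded. The same inequality gives $\sup h\le\frac12\sup h+h(\frac12)$, which proves (ii).

For a unit vector $v$ and $0\le t\le1$,
\begin{align*}
T_{tv}\sigma-\sigma=t(T_v\sigma-\sigma)-\sum_ie_iS(x_i,x_i+v,t).
\end{align*}
The seminorm of the right side is at most $2tN(\sigma)+h(t)\sum|e_i|$. This proves (iii).
\end{proof}

We will use the second difference $\tau_v=\delta_v+\delta_{-v}-2\delta_0=2S(-v,v,\frac12)$, which satisfies
\begin{align}\label{tau}
\tau_{2v}=(\delta_v+\delta_{-v}+2\delta_0)*\tau_v .
\end{align}
The next lemma is the classical spectral argument \cite{Matheron,Dobrushin}, with continuity replaced by a bound on hard splittings. The replacement matters because that bound survives the limits taken in Proposition \ref{average}.

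\begin{lem}\label{rigid}
If $Q$ is a nonnegative quadratic form on $\V$ and $\sqrt Q$ is admissible, then $Q=c^2D^2$ for some $c\ge0$.
\end{lem}

\begin{proof}
Let $Q(\cdot,\cdot)$ be the associated bilinear form. The function $x\mapsto Q(\sigma,T_x\sigma)$ is positive definite, and it is continuous by Lemma \ref{split}(iii). It is therefore the Fourier transform of a positive measure $\nu_\sigma$ of mass $Q(\sigma)$. For any finitely supported real measure $\mu$,
\begin{align}\label{conv}
\nu_{\mu*\sigma}=|\hat\mu|^2\nu_\sigma .
\end{align}
Hence $|\hat\tau|^2\nu_\sigma=|\hat\sigma|^2\nu_\tau$ for all $\sigma,\tau\in\V$. The functions $\hat\tau_v(k)=2\cos(k\cdot v)-2$ have no common zero except $k=0$. The local definitions $\nu=\nu_\tau/|\hat\tau|^2$ thus fit together into one locally finite measure $\nu$ on $\RR^2\setminus\{0\}$, with $\nu_\sigma=|\hat\sigma|^2\nu$ there for every $\sigma$.

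For a linear similarity $g$, covariance gives $(g^T)_\#\nu_{g_\#\sigma}=|g|^2\nu_\sigma$. Since $\widehat{g_\#\sigma}=\hat\sigma\circ g^T$, we obtain $(g^T)_\#\nu=|g|^2\nu$. So $|k|^2\nu$ is invariant under the multiplicative group $\CC\setminus\{0\}$, and is a multiple of its Haar measure $|k|^{-2}d^2k$. By (\ref{fourier}),
\begin{align*}
Q=c^2D^2+Q_0,\qquad Q_0(\sigma)=\nu_\sigma(\{0\}).
\end{align*}

The remainder $Q_0$ is a quadratic form with $0\le Q_0\le Q$, and $\sqrt{Q_0}$ is covariant, hence admissible. Covariance gives $Q_0(\tau_{2v})=4Q_0(\tau_v)$. But (\ref{tau}) and (\ref{conv}) give $Q_0(\tau_{2v})=16Q_0(\tau_v)$. Thus $Q_0(\tau_v)=0$, and $Q_0=0$ by Lemma \ref{split}(ii).
\end{proof}

Theorems \ref{unique} and \ref{optimal} both follow from the next statement.

\begin{prop}\label{average}
Let $\F$ be a symmetric family. Let $w:\F\to[0,\infty)$ satisfy $w(t\,g_\#\sigma)=|t||g|\,w(\sigma)$ for all $t\neq0$ and all similarities $g$, and be bounded on hard splittings with $|x-y|=1$. Let $0<a\le b<\infty$. Suppose that every finite-dimensional subspace $U\subset\V$ has a map $\Psi$, from a neighborhood of $0$ in $U$ into a Hilbert space, such that
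\begin{align*}
a\,w(\xi-\xi')\le\|\Psi(\xi)-\Psi(\xi')\|\le b\,w(\xi-\xi')\qquad\text{whenever }\xi-\xi'\in\F .
\end{align*}
Then $aw\le cD\le bw$ on $\F$ for some $c\ge0$.
\end{prop}

\begin{proof}
Let $\mathcal Q$ be the set of nonnegative quadratic forms $Q$ on $\V$ with $a^2w^2\le Q\le b^2w^2$ on $\F$. By Lemma \ref{split}, each $\sigma\in\V$ is a finite sum of elements $\sigma_k\in\F$. For every $Q\in\mathcal Q$,
\begin{align}\label{apriori}
Q(\sigma)^{1/2}\le b\sum_kw(\sigma_k).
\end{align}
So $\mathcal Q$ is convex and, by Tychonoff's theorem, compact under pointwise convergence.

We show that $\mathcal Q$ is nonempty. Let $U$ have a finite basis taken from $\F$. Changing one coordinate at a time shows that $\Psi$ is Lipschitz on a small coordinate box. It therefore has a derivative $A$ at some interior point. The form $Q_U(\sigma)=\|A\sigma\|^2$ on $U$ satisfies $a^2w^2\le Q_U\le b^2w^2$ on $\F\cap U$.

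These subspaces $U$ form a directed set whose union is $\V$. Each $Q_U$ obeys (\ref{apriori}) once $U$ contains the $\sigma_k$. Take an ultrafilter containing all the sets $\{U:U\supset U_0\}$. The pointwise limit of $Q_U$ along it exists and belongs to $\mathcal Q$.

Each similarity $g$ gives a continuous affine self-map $Q\mapsto|g|^{-2}Q\circ g_\#$ of $\mathcal Q$. Translations commute, so their common fixed points form a nonempty compact convex set. The linear similarities commute with each other and normalize the translations, so they preserve this set and have a common fixed point $Q$ in it. Then $\sqrt Q$ is covariant, and it is admissible because $\sqrt Q\le bw$ on hard splittings. Lemma \ref{rigid} gives $Q=c^2D^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
By Proposition \ref{exist}, it suffices to prove the last assertion. Uniqueness is its case $K=K'=1$.

Take $N$ from Lemma \ref{norm} and set $w(\sigma)=\sup_gN(g_\#\sigma)/|g|$. Then $w$ is a covariant seminorm with $N\le w\le KN$, and it is admissible by (A1).

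Given $U$, choose an event $\B$ with positive energy in each of the finitely many directions occurring in $U$, including that of $u_-$. For small $\xi\in U$, the sum $\B+\xi$ is an event comparable to $\B$. The map $\Psi(\xi)=\Phi(\B+\xi)$ satisfies the hypothesis of Proposition \ref{average} with $\F=\V\setminus\{0\}$, $a=1/K$ and $b=K'$. Hence $w/K\le c_0D\le K'w$ for some $c_0\geq0$, and $N\le Kc_0D\le K^2K'N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Given $U$, choose a finite set $X=-X$ that supports every element of $U$. Choose a dilation $g(x)=rx$ with $rX\subset\Omega$, and let $\B$ be the uniform probability measure on $rX$. For small $\xi\in U$ we have $\B+g_\#\xi\in\J$. Apply Proposition \ref{average} with $w=W_1$ and $\Psi(\xi)=\Phi(\B+g_\#\xi)/r$. This gives $aW_1\le cD\le bW_1$, so $c>0$ and $b/a$ is at least (\ref{exact}). By (\ref{fourier}), the stated Fourier map realizes a fixed multiple of $D$, so it attains (\ref{exact}).
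\end{proof}

\subsection{Frame dependence of the EMD}

\begin{proof}[Proof of Theorem \ref{three}]
Take $u=(1,0,0,0)$ and assume that $v$ is not parallel to $u$. After rescaling, $v=(2+a^2,2\omega_0)$ with $a>0$ and $\omega_0\in S^2$. Passing from $u$ to $v$ multiplies the energy in direction $\omega$ by $\gamma(\omega)^2$, where
\begin{align*}
\gamma(\omega)=\big(a^2+|\omega-\omega_0|^2\big)^{1/2}.
\end{align*}
It changes the ground metric to $|\omega-\omega'|/(\gamma\gamma')$, where $\gamma=\gamma(\omega)$ and $\gamma'=\gamma(\omega')$.

Let $f$ be an optimal 1-Lipschitz function on $S^2$ for $\EMD_u$, normalized by $f(\omega_0)=0$. Then $|f|\le\gamma$. The function $\gamma$ is also 1-Lipschitz. If $\gamma\le\gamma'$, then
\begin{align*}
\Big|\frac{f(\omega)}{\gamma^2}-\frac{f(\omega')}{\gamma'^2}\Big|
\le\gamma\,\frac{(\gamma'-\gamma)(\gamma'+\gamma)}{\gamma^2\gamma'^2}+\frac{|\omega-\omega'|}{\gamma'^2}
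\le3\,\frac{|\omega-\omega'|}{\gamma\gamma'} .
\end{align*}
So $f/\gamma^2$ is 3-Lipschitz in the frame $v$. Its pairing with the rearrangement in that frame equals $\EMD_u$. This proves the inequality.

For sharpness, take a unit vector $x\in\RR^2$ and $r>1$. The events
\begin{align*}
\E=\{q(rx),\,q(-rx)\},\qquad \E'=\{q(x),\,q(-x),\,(r^2-1)u_-\}
\end{align*}
are comparable.

In the frame $v=u_-+\epsilon^2u_+$, the particle $q(y)$ has energy $1+\epsilon^2|y|^2$. The last particle of $\E'$ has energy $O(\epsilon^2)$ and lies at distance at most $1/\epsilon$ from the others. Transporting $\pm rx$ to $\pm x$, and the excess to the last particle, gives $\limsup_{\epsilon\to0}\EMD_v\le2(r-1)$.

Now take $u=u_++\epsilon^2u_-$ and let $\epsilon\to0$. The particles $q(\pm x)$ each have energy $1$ and lie at distance at least $(r-1)/r$ from both particles of $\E$. The last particle has energy $2(r^2-1)$ and lies at distance $1/r$ from both. Hence $\liminf_{\epsilon\to0}\EMD_u\ge2(r-1)(r+2)/r$. The ratio of the two bounds is $(r+2)/r$, which tends to $3$ as $r\to1$.
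\end{proof}

\subsection{Comparison with Wasserstein distances}

A \emph{bump of scale $r$} is a smooth function $b$, supported in a disc of radius $2r$, with $|\nabla^mb|\le C_0r^{1-m}$ for $0\le m\le4$. Here $C_0$ is a sufficiently large universal constant. The next construction is a Whitney-type decomposition, with the usual counting argument for nested nets \cite{HM}.

\begin{lem}\label{bumps}
For each nonzero $\sigma\in\V$ there is a sum $F$ of at most $Cn_*$ bumps such that $\langle F,\sigma\rangle\ge\frac12W_1(\sigma)$ and $\|\nabla^2F\|_{L^2}^2\le Cn_*$.
\end{lem}

\begin{proof}
Let $X$ be the support of $\sigma$, and let $f$ be 1-Lipschitz with $\langle f,\sigma\rangle=W_1(\sigma)$. Put $r_j=2^{-j}$ for $j\in\mathbb Z$. Choose nested sets $X_j\subset X_{j+1}\subset X$, each maximal among subsets with mutual distances at least $r_j$. Fix $j_0$ with $r_{j_0}>R$, so that $X_{j_0}$ is a single point.

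Take a smooth $\varphi$ with $0\le\varphi\le1$, equal to $1$ on the unit disc and supported in the disc of radius $2$. Order $X$, put $\varphi_{j,x}=\varphi((\cdot-x)/r_j)$, and define
\begin{align*}
\chi_{j,x}=\varphi_{j,x}\prod_{x'\in X_j,\ x'<x}(1-\varphi_{j,x'})\qquad(x\in X_j).
\end{align*}
For each $j$ these functions sum to $1$ on $X$. Their supports have bounded overlap, so $|\nabla^m\chi_{j,x}|\le Cr_j^{-m}$ for $m\le4$.

Choose $J$ with $W_1(\sigma)/8M<r_J\le W_1(\sigma)/4M$, and set
\begin{align*}
F=\sum_{j=j_0}^{J-1}\ \sum_{x\in X_j,\ y\in X_{j+1}}\big(f(y)-f(x)\big)\,\chi_{j,x}\,\chi_{j+1,y}.
\end{align*}
On $X$ this telescopes to $f_J-f_{j_0}$, where $f_j=\sum_xf(x)\chi_{j,x}$. On $X$ the function $f_{j_0}$ is constant and $|f-f_J|\le2r_J$. Therefore $\langle F,\sigma\rangle\ge W_1(\sigma)-2r_JM\ge\frac12W_1(\sigma)$.

A nonzero term has $x\ne y$ and $|x-y|\le3r_j$, so it is a bump of scale $r_j$. We count these terms in two ways. Each point of $X_{j+1}$ occurs in a bounded number of terms at level $j$. Since $3r_j<r_{j-2}$, one of $x,y$ lies in $X_{j+1}\setminus X_{j-2}$, and a given point does so for at most three values of $j$. There are thus at most $Cn$ terms. Also, level $j$ is empty unless $r_{j+1}\le R$, and it then has at most $C(R/r_j)^2$ terms. Summing over $j<J$ gives at most $C\rho^2$ terms.

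For terms $b,b'$ at levels $i\le j$, integration by parts gives
\begin{align*}
\Big|\int\nabla^2b:\nabla^2b'\Big|\le C\|\nabla^4b\|_\infty\|b'\|_{L^1}\le C\,8^{-(j-i)} .
\end{align*}
The support of $b'$ meets those of a bounded number of terms at each level $i\le j$. Summing first over $b$ and then over $b'$ proves the bound on $\|\nabla^2F\|_{L^2}^2$.
\end{proof}

The following lemma adapts the standard minimality argument for Besov spaces \cite{FJW}.

\begin{lem}\label{minimal}
If $N\ne0$ is admissible, there is a constant $C_N$ such that $|\langle b,\sigma\rangle|\le C_NN(\sigma)$ for all bumps $b$ and all $\sigma\in\V$.
\end{lem}

\begin{proof}
For $f:\RR^2\to\CC$, let $\|f\|_*\in[0,\infty]$ be the least constant with $|\langle f,\sigma\rangle|\le\|f\|_*N(\sigma)$ on $\V$. It obeys the triangle inequality for pointwise convergent sums and integrals, and $\|f\circ g\|_*=|g|\,\|f\|_*$.

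Fix $v\ne0$. By Lemma \ref{split}(ii), $N(\tau_v)>0$. Every linear functional on $\V$ is the pairing with some function. The Hahn--Banach theorem thus gives $f$ with $\|f\|_*\le1$ and $\langle f,\tau_v\rangle\ne0$.

The function $f_0(x)=\langle f,T_x\tau_v\rangle$ is bounded, is continuous by Lemma \ref{split}(iii), and has $\|f_0\|_*\le4$. It is not constant. Otherwise (\ref{tau}) would give $\langle f,\tau_{2^jv}\rangle=4^jf_0(0)$ for all $j\ge0$, while $N(\tau_{2^jv})=2^jN(\tau_v)$. So the distribution $\hat f_0$ does not vanish on $\RR^2\setminus\{0\}$.

Let $f_1(x)=\int A(\alpha)f_0(\alpha x)\,d^2\alpha$, with $A$ smooth and compactly supported in $\CC\setminus\{0\}$. Then $f_1$ is bounded and $\|f_1\|_*<\infty$. Away from the origin, $\hat f_1$ is the multiplicative convolution of a distribution with a test function, so it is smooth. If $A$ is close enough to a unit mass at $1$, then $\hat f_1$ is nonzero throughout some open set $O\subset\RR^2\setminus\{0\}$.

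Any $\kappa$ with $\hat\kappa\in C_c^\infty(O)$ equals $f_1*\psi$, where $\hat\psi=\hat\kappa/\hat f_1$. Hence $\|\kappa\|_*\le\|\psi\|_{L^1}\|f_1\|_*<\infty$. Rotations, dilations and a partition of unity extend this to every $\kappa$ with $\hat\kappa\in C_c^\infty(\RR^2\setminus\{0\})$. Fix such a $\kappa$ with $\hat\kappa=1$ on $\frac12\le|k|\le2$. Then $\kappa_j=4^j\kappa(2^j\cdot)$ has $\|\kappa_j\|_*=8^j\|\kappa\|_*$.

By covariance it suffices to treat a bump $b$ of scale $1$. Take its Littlewood--Paley decomposition $b=\sum_{j\in\mathbb Z}b_j$, with $\hat b_j$ supported in $2^{j-1}\le|k|\le2^{j+1}$. The series converges uniformly, and the bounds on four derivatives give $\|b_j\|_{L^1}\le C\min\{1,16^{-j}\}$. Since $b_j=b_j*\kappa_j$,
\begin{align*}
\|b\|_*\le C\|\kappa\|_*\sum_{j\in\mathbb Z}8^j\min\{1,16^{-j}\}<\infty ,
\end{align*}
uniformly in $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
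Write $W=W_1(\sigma)$. For compactly supported $F\in H^2(\RR^2)$, Fourier inversion, the Cauchy--Schwarz inequality and (\ref{fourier}) give
\begin{align}\label{dual}
|\langle F,\sigma\rangle|\le C\|\nabla^2F\|_{L^2}\,D(\sigma).
\end{align}
With Lemma \ref{bumps}, this proves the lower bound in (\ref{Dbounds}). Lemmas \ref{norm}, \ref{bumps} and \ref{minimal} prove the lower bound in (\ref{dbounds}).

For the upper bound in (\ref{Dbounds}), place the origin at a point of the support. The function $e^{-ik\cdot x}$ is $|k|$-Lipschitz. The function $e^{-ik\cdot x}+ik\cdot x$ has the same pairing with $\sigma$ and is $R|k|^2$-Lipschitz on the disc of radius $R$. Hence $|\hat\sigma(k)|\le\min\{RW|k|^2,\,W|k|,\,M\}$. Splitting the integral (\ref{fourier}) at $|k|=1/R$ and $|k|=M/W$ gives $D^2\le8W^2(1+\log\rho)$.

For the upper bound in (\ref{dbounds}), let $N$ be the seminorm of $d$. An optimal plan writes
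\begin{align*}
\sigma=\sum_km_k(\delta_{y_k+t_kv_k}-\delta_{y_k}),\qquad \sum_km_k=\tfrac12M,\qquad \sum_km_kt_k=W,
\end{align*}
with $m_k>0$, unit vectors $v_k$, and $0<t_k\le R$. Thus
\begin{align*}
\sigma=\sigma'-\sum_km_kS(y_k,y_k+Rv_k,t_k/R),\qquad
\sigma'=\sum_k\frac{m_kt_k}R(\delta_{y_k+Rv_k}-\delta_{y_k})\in\V .
\end{align*}
By Lemma \ref{split}(i) and Jensen's inequality, the sum of splittings has seminorm at most
\begin{align*}
C\sum_km_kt_k\log(2R/t_k)\le CW\log\rho .
\end{align*}

The measure $\sigma'$ has total variation at most $2W/R$ and is supported in a triangle of diameter $CR$. For $x$ in this triangle, let $\beta_x$ be the probability measure on the vertices with center $x$. Then $\beta_x-\delta_x$ is a combination of two splittings with coefficients in $[0,1]$, so $N(\beta_x-\delta_x)\le CR$. Since $\beta_x$ is affine in $x$, we have $\int\beta_x\,d\sigma'(x)=0$. Therefore $N(\sigma')\le CW$. As $\rho\ge2$, the result follows.
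\end{proof}

\begin{proof}[Proof of Corollary \ref{order}]
The family $\F_{n,\Delta}$ is symmetric. Its members have $W_1\ge MR/2\Delta$, so $\rho\le2\Delta$. The upper bound follows from (\ref{exact}) and (\ref{Dbounds}).

For the lower bound we give two rearrangements. First, for $|x-y|=1$, direct evaluation gives
\begin{align}\label{entropy}
W_1(S(x,y,z))=2z(1-z),\qquad D(S(x,y,z))^2=4z(1-z)\Big(z\log\frac1z+(1-z)\log\frac1{1-z}\Big).
\end{align}
With $z=1/\Delta$, this splitting lies in $\F_{n,\Delta}$ and has $D/W_1\ge\sqrt{\log\Delta}$.

Second, let $v=(1,0)$ and $\sigma_L=\sum_y\pm T_{4y}\tau_v$, where $y$ runs over $\{1,\dots,L\}^2$. Its $3L^2$ points have separations between $1$ and $6L$, and its positive part has mass $2L^2$. So $W_1(\sigma_L)\ge2L^2$. The average of $D(\sigma_L)^2$ over all signs is $L^2D(\tau_v)^2$, so we may fix signs with $D(\sigma_L)\le CL$. For $L=\max\{1,\lfloor\sqrt n/6\rfloor\}$ we have $\sigma_L\in\F_{n,\Delta}$ and $D/W_1\le C/\sqrt n$.
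\end{proof}

\begin{proof}[Proof of Corollary \ref{holder}]
For a pair of jets, $M\le2$ and so $\rho\le2R_\Omega/W_1$. Theorem \ref{compare} then gives every bound except $cW_2^2\le D$. For that one we use a known comparison of $W_2$ with test functions of bounded Hessian \cite{BH}, and include a proof.

An optimal plan for $W_2$ is supported on pairs $(x,y)$ with $y\in\partial\phi(x)$, for a convex function $\phi$ \cite{Villani}. The map $2(\mathrm{id}+\partial\phi)^{-1}-\mathrm{id}$ is a 1-Lipschitz gradient field on $\RR^2$, and it sends $x+y$ to $x-y$. So there is a function $f$ with 2-Lipschitz gradient such that $\nabla f(\frac{x+y}2)=x-y$ on all these pairs. Integrating along the segment from $y$ to $x$,
\begin{align*}
f(x)-f(y)\ge|x-y|^2\int_{-1/2}^{1/2}(1-2|t|)\,dt=\tfrac12|x-y|^2 .
\end{align*}
Hence $\langle f,\E-\E'\rangle\ge\frac12W_2^2$. Subtract an affine function so that $f(0)=0$ and $\nabla f(0)=0$, and cut off smoothly between radii $R_\Omega$ and $2R_\Omega$. The pairing is unchanged, and the new function has Hessian of $L^2$ norm at most $CR_\Omega$. Now (\ref{dual}) gives $W_2^2\le CR_\Omega D$.

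Finally, take the positive and negative parts of $\sigma_L$. Normalize and center them, and shrink them by a factor $c/L$ so that they lie in $\Omega$. The resulting jets have $W_2\ge W_1\ge c/L$ and $D\le C/L^2$. Letting $L\to\infty$ shows that the exponent $2$ cannot be lowered.
\end{proof}

\end{document}
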